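# A Direct Convergence Proof for Q-Hat-Learning with State Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jiang, Wu and Cybenko showed that on-line Q-hat-learning with aggregated states converges to the solution of a minimax Bellman equation on the clusters. We give a short, self-contained proof. The Q values increase and never pass the solution, and one recurring worst-case transition shows that the largest remaining gap $d$ satisfies $d\le\gamma d$. No auxiliary process or earlier convergence theorem for a learning algorithm is used. An example clarifies the exploration condition.

**Keywords:** Q-hat-learning, minimax criterion, state aggregation, monotone convergence

## 1. Introduction

Q-hat-learning, due to Heger [1], learns to minimize the worst-case discounted cost in a Markov decision problem (MDP). When states are merged into clusters, the process seen by the learner is in general no longer Markovian. Jiang, Wu and Cybenko [2] proved that the algorithm converges nevertheless. They construct an auxiliary MDP on the clusters and apply Heger's convergence theorem to it. They then compare the two learning processes, in both directions, by induction along matched subsequences. Theirs is the only proof for the aggregated algorithm that we know of.

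Two general methods are closely related. Szepesvári and Littman [3] obtain the unaggregated result from a convergence theorem for asynchronous iterations of random operators. The chaotic iteration theorem of Cousot and Cousot [4], in the form given by Apt [5, Theorem 7], treats monotone updates by a two-sided inductive comparison with a synchronous iteration.

Each of these arguments compares the learning process with a second process. In this paper we avoid the comparison by passing to the limit first and then examining a single entry of the limit. The ingredients are classical. The preservation of the upper bound and the role of worst-case successors come from the unaggregated theory [1][3]. Looking at the largest gap is the usual uniqueness argument of discounted dynamic programming [6]. Our contribution is to show that these ingredients prove the aggregated theorem directly.

## 2. Minimax Decision Tasks and Q-Hat-Learning

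Let $S$, $A$ and $C\subset\mathbb R$ be finite nonempty sets of states, actions and costs, and let $0<\gamma<1$. At step $t=0,1,\dots$, action $a_t$ is executed in state $s_t$ and produces a successor $s'_t$ and a cost $r_t$. In on-line learning $s_{t+1}=s'_t$. The actions may be chosen by any rule based on the past, with or without randomization.

Given the entire past and $(s_t,a_t)=(s,a)$, the outcome $(s',r)$ has a fixed probability $p(s',r\mid s,a)$. We call the transition $(s,a,s',r)$ *possible* if this probability is positive.

The minimax optimal values of the MDP satisfy

$$q^*(s,a)=\max\{\,r+\gamma v^*(s') : (s,a,s',r)\text{ possible}\,\},\qquad v^*(s)=\min_b q^*(s,b). \tag{1}$$

Q-hat-learning estimates them by changing one entry of a table at each step:

$$q_{t+1}(s_t,a_t)=\max\{\,q_t(s_t,a_t),\ r_t+\gamma\min_b q_t(s'_t,b)\,\}. \tag{2}$$

Inequalities between tables are meant entry by entry.

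**Theorem 1** (Heger [1]): Suppose that $q_0\le q^*$ and that, with probability one, each action is executed infinitely often in each state. Then $q_t\to q^*$ with probability one.

We quote this theorem only for its hypotheses. It is not used below, and it follows from Theorem 2 by taking clusters of one state each.

## 3. State Aggregation

Let $\mathcal X$ be a partition of $S$ into clusters, and write $[s]$ for the cluster containing $s$. Capital letters will denote tables on $\mathcal X\times A$. For such a table $Q$ we put $V(X)=\min_b Q(X,b)$, with the same subscript or superscript.

The learner now observes only the quadruples $([s_t],a_t,[s'_t],r_t)$. It sets

$$Q_{t+1}([s_t],a_t)=\max\{\,Q_t([s_t],a_t),\ r_t+\gamma V_t([s'_t])\,\} \tag{3}$$

and leaves the other entries unchanged.

Let $N(X,a)$ be the set of clusters entered by possible transitions from $X$ under $a$. For $Y\in N(X,a)$, let $c(X,a,Y)$ be the largest cost of such a transition into $Y$. Equation (9) of [2] is

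$$Q^*(X,a)=\max_{Y\in N(X,a)}\{\,c(X,a,Y)+\gamma V^*(Y)\,\}. \tag{4}$$

Merging the maximum over $Y$ with the maximum that defines $c$, we can write it as

$$Q^*(X,a)=\max\{\,r+\gamma V^*([s']) : (s,a,s',r)\text{ possible},\ s\in X\,\}. \tag{5}$$

If every entry of the table changes by at most $\delta$, the right side changes by at most $\gamma\delta$. The right side is therefore a contraction in the maximum norm, and the equation has exactly one solution $Q^*$.

## 4. Convergence Analysis

**Theorem 2** (Jiang, Wu and Cybenko [2]): Suppose that $Q_0\le Q^*$ and that, with probability one, each action is executed infinitely often in each state $s\in S$. Then, for any partition $\mathcal X$, the tables $Q_t$ in (3) converge with probability one to the solution $Q^*$ of (4).

**Proof:** *Step 1: Possible transitions recur.* Fix a time $n$ and a transition $(s,a,s',r)$ of probability $p>0$. Each execution of $(s,a)$ produces $(s',r)$ with conditional probability $p$, whatever the past. So the probability that $(s,a)$ is executed at least $k$ times after time $n$, and that the first $k$ of these executions all miss $(s',r)$, is at most $(1-p)^k$. Letting $k\to\infty$ shows that the transition almost surely occurs after time $n$. There are countably many choices of time and transition. Hence, with probability one, every possible transition occurs infinitely often, and no other transition occurs. Fix such a run.

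*Step 2: The tables increase and stay below $Q^*$.* If $Q_t\le Q^*$, then by (5)

$$r_t+\gamma V_t([s'_t])\ \le\ r_t+\gamma V^*([s'_t])\ \le\ Q^*([s_t],a_t),$$

so (3) gives $Q_t\le Q_{t+1}\le Q^*$. By induction, $Q_t$ increases to a limit $Q_\infty\le Q^*$.

*Step 3: No gap remains.* Let $d\ge0$ be the largest entry of $Q^*-Q_\infty$, attained at $(X,a)$. Then $V_\infty\ge V^*-d$. Choose a transition $(s,a,s',r)$ attaining the maximum in (5) for this pair. At each of the infinitely many times $t$ when it occurs, (3) gives $Q_{t+1}(X,a)\ge r+\gamma V_t([s'])$. Passing to the limit along these times, we obtain

$$Q^*(X,a)-d\ =\ Q_\infty(X,a)\ \ge\ r+\gamma V_\infty([s'])\ \ge\ r+\gamma V^*([s'])-\gamma d\ =\ Q^*(X,a)-\gamma d.$$

Thus $d\le\gamma d$, so $d=0$ and $Q_\infty=Q^*$. **Q.E.D.**

The hypotheses in [2] are given by reference to those of the unaggregated algorithm. The following two remarks, which the proof does not need, confirm that no generality has been lost.

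*Initial values.* The condition $Q_0\le Q^*$ is necessary, because the tables never decrease. One might instead impose Heger's condition on the original states, that is, $Q_0([s],a)\le q^*(s,a)$. This case is covered, because $q^*(s,a)\le Q^*([s],a)$ always holds. Indeed, let $\delta$ be the largest value of $q^*(s,a)-Q^*([s],a)$. At a pair attaining it, a maximizing transition in (1) gives

$$q^*(s,a)=r+\gamma v^*(s')\le r+\gamma V^*([s'])+\gamma\delta\le Q^*([s],a)+\gamma\delta .$$

Hence $\delta\le\gamma\delta$, and so $\delta\le0$.

*Exploration.* Steps 2 and 3 are deterministic and depend only on the observed quadruples. They apply to any sequence of possible transitions in which, for each $(X,a)$, one quadruple $(X,a,[s'],r)$ attaining the maximum in (5) is observed infinitely often. The proof in [2] uses the stronger property that all possible quadruples recur, so every run treated there is treated here. Fact 1 of [2] infers that property from infinitely many updates of each pair $(X,a)$. The condition must, however, be placed on the original states, as it is in Theorem 1. The next section shows that the theorem would otherwise be false.

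## 5. Examples

Let $S=A=\{0,1\}$. The state switches at every step, whatever the action. The cost is $0$ when the action equals the current state and $1$ otherwise. Put both states in one cluster $X$. Equation (5) reads $Q^*(X,a)=1+\gamma V^*(X)$, so both entries of $Q^*$ equal $1/(1-\gamma)$. Start from $s_0=0$ and $Q_0=0$.

First let the learner repeat the actions $0,0,1,1$. All four state-action pairs recur, and Theorem 2 gives $Q_t(X,a)\to1/(1-\gamma)$ for both actions.

Now let it repeat the actions $0,1$. Both states are visited infinitely often, and both entries of the table are updated infinitely often. Yet every observed cost is $0$, so $Q_t=0$ for all $t$. Trying every action infinitely often in every cluster is therefore not sufficient.

## 6. Conclusions

Convergence of Q-hat-learning with state aggregation follows from the recurrence of possible transitions, a one-line induction and the inequality $d\le\gamma d$. The auxiliary MDP, the matching of two sample sequences and the appeal to Heger's theorem can all be dropped. The loss of the Markov property causes no difficulty, since after Step 1 the argument depends only on which transitions occur and recur.

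## References

[1] M. Heger, "Consideration of Risk in Reinforcement Learning," *Proceedings of the Eleventh International Conference on Machine Learning*, Morgan Kaufmann, 1994.

[2] G. Jiang, C.-P. Wu, and G. Cybenko, "Minimax-Based Reinforcement Learning with State Aggregation," *Proceedings of the 37th IEEE Conference on Decision and Control*, 1998.

[3] C. Szepesvári and M. L. Littman, "A Unified Analysis of Value-Function-Based Reinforcement-Learning Algorithms," *Neural Computation*, vol. 11, 1999, pp. 2017–2060.

[4] P. Cousot and R. Cousot, "Automatic Synthesis of Optimal Invariant Assertions: Mathematical Foundations," *ACM Symposium on Artificial Intelligence and Programming Languages*, 1977.

[5] K. R. Apt, "The Essence of Constraint Propagation," *Theoretical Computer Science*, vol. 221, 1999, pp. 179–210; arXiv:cs/9811024.

[6] E. V. Denardo, "Contraction Mappings in the Theory Underlying Dynamic Programming," *SIAM Review*, vol. 9, 1967, pp. 165–177.
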